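# From Gradients to Weights: The Logarithmic Cost of Reconstructing Training Data from the Final Model of DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who designs a model can make its gradients spell out the training data. Riess et al. bound such from-scratch attacks on DP-SGD by analyzing one noisy gradient at batch size one, which they regard as the worst case. Their threat model also includes an adversary who receives only the trained model. We determine, up to a constant factor, how much less noise is needed against that adversary.

Let $B$ be the batch size and $T$ the number of steps per epoch. For every architecture and loss, we show that the information per record in the final model is asymptotically smaller than the composition bound by a factor of at least $1+(\log T)/(10B)$. For high-dimensional records, an attack built from max-pooling loses only a factor $1+(\log T)/(2B)$.

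Hiding the iterates therefore gives the average record asymptotically no extra protection if and only if $B/\log T\to\infty$. At batch size one, it lowers the noise needed to protect $n$ records by a factor $\Theta(\sqrt{\log n})$. Against a final-model adversary, batch size one is thus the safest choice up to constants.

## I. Introduction

A malicious model provider can arrange for training records to be copied into gradients [2], or into weights that are collected after fine-tuning [3]. Differentially private stochastic gradient descent (DP-SGD) is the standard defense, and its users need to know how much noise these attacks call for.

Riess et al. [1] study an adversary who controls the architecture but holds no candidate records. Their attack uses a linear layer. From $K$ noisy gradients of a record $X\in\mathbb R^N$, it achieves mean squared error (MSE) $\sigma^2\|X\|^2/K$, where $\sigma$ is the noise multiplier. For entries of unit size, the critical noise level is of order $\sqrt{K/N}$. They use one analysis for adversaries who see the gradients and for those who see only the trained model. They also fix $B=1$, on the grounds that larger batches mix records together.

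A final-model adversary has an additional task. What is written into the weights must survive all later noise, and the only force available to preserve it is the clipped gradient of later records. Writing new records and keeping old ones draw on the same budget. We quantify this competition in three steps.

- **A storage inequality.** Keeping a stream of inputs in a controlled Gaussian random walk of length $T$ costs energy $\Omega(\log T)$ per nat, in any dimension (Theorem IV.1).
- **A guarantee for every loss.** This yields an improvement on composition for the final model, with no convexity, smoothness or projection (Theorem IV.2).
- **A matching attack.** We construct a loss that attains the bound up to the constant in front of $(\log T)/B$ (Theorem IV.4).

Section II reviews earlier work and tools, and Section III sets up the problem. Section IV states the results, Section V applies them to noise calibration, and Section VI discusses their limits. All proofs are in the Appendix.

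## II. Background

### A. Related work

*Reconstruction bounds.* Balle et al. [4] introduced reconstruction robustness, and Hayes et al. [5] sharpened it for DP-SGD with all iterates visible. Under $\rho$-zero-concentrated DP, independent records leak at most $\rho$ nats each [7]. Cairney-Leeming et al. [6] recently combined this fact with rate-distortion theory and an attack on output perturbation, placing the reconstruction threshold for informed adversaries at $\rho\asymp N$. These bounds do not exploit the secrecy of the iterates. For from-scratch attacks on the final model of DP-SGD, we find the threshold $\rho\asymp N(1+(\log T)/B)$.

*Hidden iterates.* Amplification by iteration is known for smooth convex losses [8], [9], and for non-convex losses under projection or strong weight decay [10]. Annamalai [11] ruled out a general improvement of the DP guarantee, using a loss in which a large batch jointly stores a statistic about one record. Cebere et al. [12] found that audits are tight for large batches, and gave evidence of amplification for small ones. Both works concern a single worst-case record. We study the average record, for which we prove amplification for every loss and locate the critical batch size. We know of no earlier result of this kind.

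*Techniques.* Polyanskiy and Wu [13] bound the information that one input retains along a chain of power-limited Gaussian relays. Our state is unconstrained, only its increments are limited, and new inputs keep arriving. Step 3 of our main proof is a form of the Markov convexity of Hilbert space [15], which underlies Bourgain's bound on embedding trees [14]. Step 4 splits the noise in the spirit of shift reduction [8]. To handle several epochs, we use the random conditioning of [16], [17]. Our attack combines orthogonal signaling, a variant of dirty-paper coding [18], and the sharing of one update across a batch from [11].

### B. Information-theoretic tools

Logarithms are natural. We write $\mathcal N_v=\mathcal N(0,vI_d)$, and $\xi_v\sim\mathcal N_v$ denotes a sample independent of everything else. The total correlation of $U=(U_1,\dots,U_L)$ is $\mathrm{TC}(U)=D(P_U\|\prod_tP_{U_t})$. We use three standard facts.

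**(F1) Gaussian channels [19].** For a random vector $A$,
$$D(\mathrm{law}(A+\xi_v)\|\mathcal N_v)\le\frac{\mathbb E\|A\|^2}{2v},\qquad I(A;A+\xi_v)\le\frac{\mathbb E\|A-\mathbb EA\|^2}{2v}.$$
Two walks with the same start, noise $\mathcal N_1$ and drift functions $G_t,G'_t$ have divergence $\frac12\sum_t\mathbb E\|G_t-G_t'\|^2$, where the expectation is under the first walk.

**(F2) Convexity under smoothing.** If $t>0$ and $D(\nu\|\mathcal N_t)<\infty$, then $v\mapsto D(\nu*\mathcal N_v\|\mathcal N_{t+v})$ is convex and nonincreasing on $[0,\infty)$. Indeed, relative entropy is convex and nonincreasing along the Ornstein–Uhlenbeck flow, because relative Fisher information decreases along it [20]. Our function evaluates that entropy at the concave time $\frac12\log(1+v/t)$.

**(F3) Hardy's inequality [21, Theorem 326].** In any normed space,
$$\sum_{a\ge1}a^{-2}\|x_1+\dots+x_a\|^2\le4\sum_{a\ge1}\|x_a\|^2.$$

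## III. Final-Model Reconstruction Attacks

### A. Training with DP-SGD

The dataset $X=(X_1,\dots,X_n)$ consists of i.i.d. records in $\mathbb R^N$. Training runs for $K$ epochs of $T=n/B$ steps, with a fresh uniform shuffle in each epoch. The batches $\mathcal B_t$ form the schedule $\Pi$. With a constant learning rate $\alpha$ and clipping norm $C$,
$$\theta_t=\theta_{t-1}-\frac\alpha B\Big(\sum_{i\in\mathcal B_t}\mathrm{clip}_C\nabla\ell(\theta_{t-1},X_i)-C\sigma Z_t\Big),$$
where the $Z_t\sim\mathcal N_1$ are independent. In the coordinates $W_t=B(\theta_t-\theta_0)/(\alpha C\sigma)$, this reads
$$W_t=W_{t-1}+G_t+Z_t,\qquad G_t=\sum_{i\in\mathcal B_t}g(W_{t-1},X_i),\qquad\|g\|\le1/\sigma.\tag{1}$$
Composition bounds the leakage of the whole trajectory by
$$\rho:=\frac K{2\sigma^2}$$
nats per record (Lemma A.1).

### B. Threat model

The adversary knows the data distribution and the training parameters, but none of the records. They choose the number of parameters $d$, the initialization and the loss. A *final-model* adversary then observes $W_{KT}$, while an *all-iterates* adversary observes every $W_t$. Our guarantees hold even if $\Pi$ is revealed, and our attacks do not use it.

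The adversary outputs a list $\mathcal L$ of at most $2n$ candidates. Each record is scored against its nearest candidate:
$$\mathrm{MSE}_i=\min_{y\in\mathcal L}\frac{\|X_i-y\|^2}N,\qquad\overline{\mathrm{MSE}}=\frac1n\sum_i\mathbb E\,\mathrm{MSE}_i.$$

### C. The attack: a storage problem

For the linear layer of [1], $g$ does not depend on the weights. The final model is then $K\sum_ig(X_i)+\xi_{KT}$, a single noisy sum. A better attack must use later steps to preserve what earlier steps wrote.

The following heuristic suggests the price, measured by the *energy* $\mathcal E=\sum_t\mathbb E\|G_t\|^2$. Holding one nat at spatial resolution $\sqrt v$ costs about $1/v$ per step. Moving it to twice that scale costs a constant. Aging records should therefore pass through about $\log T$ scales and pay at each one.

## IV. Bounding the Success of Final-Model Attacks

### A. The cost of storage

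Our first result makes this cost rigorous for every control strategy.

**Theorem IV.1.** *Let $U=(U_1,\dots,U_L)$ have any joint law, and let $Z_1,\dots,Z_L\sim\mathcal N_1$ be independent of each other and of $U$. Fix $W_0$ and let $W_t=W_{t-1}+G_t+Z_t$, where $G_t$ is a measurable function of $(t,W_{t-1},U_t)$ with $\|G_t\|^2\le P$. Then, for $20<m\le L$,*
$$I(U;W_L)\le\mathrm{TC}(U)+\frac{4.98\,\mathcal E+mP/4}{\log(m/20)}.$$

*Proof.* See Appendix A.

Write $\mathcal I=I(X;W_{KT}\mid\Pi)$ for the leakage of the final model. For $B=K=1$ and $n>20$, taking $m=n$ gives
$$\frac{\mathcal I}n\le\frac{5.23}{\sigma^2\log(n/20)}.\tag{2}$$
At any fixed noise level, the leakage per record thus tends to zero as the dataset grows, whatever the architecture.

### B. Larger batches and multiple epochs

Two further effects arise in general. A batch can supply energy $B^2/\sigma^2$, but only if its members agree, and gradients that agree reveal little about the individual records. Also, after the first epoch the records are correlated given the current weights. The next bound accounts for both.

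**Theorem IV.2.** *Let $\Lambda=\log(T/K^2)$. As $\Lambda\to\infty$, uniformly in all other parameters, the loss and the data distribution,*
$$\frac{\mathcal I}n\le\big(1+O(1/\Lambda)\big)\,\frac{\rho}{1+\Lambda/(10B)}.$$

*Proof.* See Appendix B.

This translates into bounds on the MSE and on the probability of a successful reconstruction.

**Corollary IV.3.** *Every final-model attack satisfies the following.*

1. *If $X_i\sim\mathcal N(0,I_N)$, then $\overline{\mathrm{MSE}}\ge\exp\big(-\frac2N(\mathcal I/n+\log2n)\big)$.*
2. *For any data distribution, let $\kappa=\sup_y\mathbb P(\|X_1-y\|^2\le\eta N)$. If $2n\kappa<1$, the expected fraction of records with $\mathrm{MSE}_i\le\eta$ is at most $(\mathcal I/n+\log2)/\log\frac1{2n\kappa}$.*

*Proof.* See Appendix D.

### C. A matching attack

**Theorem IV.4.** *Fix $\varepsilon>0$. Let $T\to\infty$ with $K=T^{o(1)}$ and $k/\log n\to\infty$. For each epoch, fix a map from records to a set of at most $e^k$ messages. Suppose that*
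$$\sigma^{-2}\ge(1+\varepsilon)\,k\Big(2+\frac{\log T}B\Big).$$
*Then there are a loss, smooth in the parameters, and a decoder with the following property. For every dataset and schedule, with probability $1-o(1)$, the decoder recovers from the final model the set of messages in every batch. For an all-iterates adversary, $\sigma^{-2}\ge(1+\varepsilon)2k$ suffices.*

*Proof.* See Appendix C.

The attack assigns several pools of parameters to each possible message. A record marks its message by pushing up the largest parameter in one pool. Later batches detect the unusually large maximum and hand the mark on to pools that forget more slowly. Per nat, writing costs energy about $2$ and upkeep about $\log T$. All members of a batch share the upkeep, which produces the factor $1/B$.

## V. Calibrating Noise to the Batch Size

Let $\sigma_{\rm final}$ be the supremum of the noise multipliers at which some final-model attack achieves $\overline{\mathrm{MSE}}\le\eta$. Define $\sigma_{\rm all}$ in the same way for all-iterates attacks.

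**Corollary V.1.** *Let $X_i\sim\mathcal N(0,I_N)$ and fix $\eta\in(0,1)$. If $T\to\infty$, $K=T^{o(1)}$ and $K\log n=o(N)$, then $\sigma_{\rm all}^2\sim K/(N\log(1/\eta))$ and*
$$(1-o(1))\Big(1+\frac{\log T}{10B}\Big)\le\frac{\sigma_{\rm all}^2}{\sigma_{\rm final}^2}\le(1+o(1))\Big(1+\frac{\log T}{2B}\Big).$$

*Proof.* See Appendix D.

The value of $\sigma_{\rm all}$ follows from classical coding arguments and has the same order $\sqrt{K/N}$ as the calibration in [1]. The new content is the ratio, which has three regimes.

| Batch size | $\sigma_{\rm all}/\sigma_{\rm final}$ |
|---|---|
| $B=o(\log T)$ | $\Theta\big(\sqrt{(\log T)/B}\big)$ |
| $B=\Theta(\log T)$ | bounded, and bounded away from $1$ |
| $B/\log T\to\infty$ | $1+o(1)$ |

Consider one epoch. At $B=1$, the setting of [1], noise of order $(N\log n)^{-1/2}$ is necessary and sufficient against a final-model adversary. At $B\approx\log^2n$, the same data require noise of order $N^{-1/2}$. The argument that small batches are the most dangerous therefore does not carry over from one visible gradient to the trained model.

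## VI. Discussion & Conclusion

Gradient-based noise calibration can be improved for the final model by a factor $\Theta\big(\sqrt{1+(\log T)/B}\big)$, and no further without restricting the loss. The gain grows slowly: the explicit bound (2) beats composition only from about $n=7\cdot10^5$. For batches much larger than $\log T$, the main message is the negative one, that hiding the iterates gives essentially no general improvement.

Our guarantee is an average over records. It is not a DP guarantee, and a few targeted records may still leak fully, as in [11]. It assumes shuffled batches, a constant learning rate and no momentum. The attack uses exponentially many parameters and needs $k\gg\log n$, so it marks the limit of architecture-independent bounds and is not a practical exploit.

Two questions remain open. The first is the exact constant in front of $(\log T)/B$, which lies between $1/10$ and $1/2$. The second is whether (2) is tight at constant $\sigma$.

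## Appendix: Proofs

### A. The storage inequality

**Proof of Theorem IV.1.** We may assume that $W_0=0$ and $\mathrm{TC}(U)<\infty$. Write $U^s=(U_1,\dots,U_s)$ and $U_{s+1}^t=(U_{s+1},\dots,U_t)$. For $0\le s\le t$, define
$$H_{s,t}(v)=\mathbb E\,D\big(\mathrm{law}(W_t+\xi_v\mid U^s)\,\|\,\mathcal N_{t+v}\big),\qquad H_t=H_{t,t},$$
$$J_{s,t}(v)=I(U_{s+1}^t;W_t+\xi_v\mid U^s)=H_t(v)-H_{s,t}(v).$$
These are finite by (F1). For $t\ge1$, each $H_{s,t}$ is convex and nonincreasing by (F2). Hence
$$f_t(v)=\frac{H_t(0)-H_t(v)}v$$
is nonnegative and nonincreasing.

*Step 1: the information must be present at every age.* Let $s<t$. The state $W_t$ is a function of $W_s$, $U_{s+1}^t$ and fresh noise. Moreover, $W_s$ is independent of $U_{s+1}^t$ given $U^s$. Thus
$$I(U^s;W_t)\le I(U^s;W_s)+I(U^s;U_{s+1}^t\mid W_s)\le I(U^s;W_s)+I(U^s;U_{s+1}^t).$$
By the chain rule,
$$I(U^t;W_t)\le I(U^s;W_s)+I(U^s;U_{s+1}^t)+J_{s,t}(0).\tag{3}$$

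Fix $y\in[20,m]$, let $\tau=\lceil y\rceil$, and take $o\in\{0,\dots,\tau-1\}$. Cut $(0,L]$ at the positive times among $L-o,L-o-\tau,\dots$, and sum (3) over the blocks. The middle terms add up to at most $\mathrm{TC}(U)$. For the last block, (F1) gives $J_{L-o,L}(0)\le oP/2$. Each $t\in\{1,\dots,L\}$ is a cut point for exactly one $o$. Averaging over $o$ therefore yields
$$I(U;W_L)-\mathrm{TC}(U)\le\frac1y\sum_{t=1}^LJ_{(t-\tau)_+,t}(0)+\frac{yP}4.\tag{4}$$

*Step 2: coarse and fine information.* Convexity and $H_{s,t}\le H_t$ give $H_{s,t}(0)\ge2H_{s,t}(y)-H_t(2y)$. Consequently,
$$J_{s,t}(0)\le2J_{s,t}(y)+H_t(0)-2H_t(y)+H_t(2y)=2J_{s,t}(y)+2y\big(f_t(y)-f_t(2y)\big).\tag{5}$$

*Step 3: the cost of coarse information.* Let $Z=(Z_1,\dots,Z_L)$, and define martingale differences by
$$\Delta_rA=\mathbb E[A\mid U^r,Z]-\mathbb E[A\mid U^{r-1},Z].$$
Since $Z$ is independent of $U$, conditioning on $Z$ can only increase $J_{s,t}(y)$. By (F1) and orthogonality,
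$$2J_{s,t}(y)\le\frac1y\,\mathbb E\big\|W_t-\mathbb E[W_t\mid U^s,Z]\big\|^2=\frac1y\sum_{r=s+1}^t\mathbb E\|\Delta_rW_t\|^2.\tag{6}$$
We have $\Delta_rW_t=\sum_{i=r}^t\Delta_rG_i$. Apply (F3) in $L^2$ for each $r$, and then use orthogonality in $r$:
$$\sum_{1\le r\le t\le L}\frac{\mathbb E\|\Delta_rW_t\|^2}{(t-r+1)^2}\le4\sum_{1\le r\le t\le L}\mathbb E\|\Delta_rG_t\|^2\le4\mathcal E.\tag{7}$$

*Step 4: the cost of fine information.* Write $Z_t=Z'+Z''$ with independent $Z',Z''\sim\mathcal N_{1/2}$, and put $Y=W_{t-1}+Z'$. Then $W_t=Y+(G_t+Z'')$. Given $U$, compare the law of $(Y,G_t+Z'')$ with $\mathcal N_{t-1/2}\otimes\mathcal N_{1/2}$. Data processing, the chain rule and (F1) give
$$H_t(0)\le H_{t-1}(1/2)+\mathbb E\|G_t\|^2.$$
Sum over $t$, using $H_0(1/2)=0\le H_L(1/2)$. We obtain
$$\sum_{t=1}^Lf_t(1/2)\le2\mathcal E.\tag{8}$$

*Step 5: summing over scales.* Insert (5) and (6) into (4), and integrate against $dy/y$ over $[20,m]$. There are three contributions.

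A term $\mathbb E\|\Delta_rW_t\|^2$ with $a=t-r+1$ appears only when $y>a-1$. Its total weight is at most
$$\int_{\max(20,a-1)}^\infty\frac{dy}{y^3}\le\frac{(21/20)^2}{2a^2}.$$
By (7), these terms contribute at most $2.205\,\mathcal E$.

The terms involving $f_t$ telescope. By monotonicity and (8),
$$2\sum_t\int_{20}^m\big(f_t(y)-f_t(2y)\big)\frac{dy}y\le2\sum_t\int_{20}^{40}f_t(y)\frac{dy}y\le(4\log2)\,\mathcal E.$$

The last term of (4) contributes at most $mP/4$. Since $2.205+4\log2<4.98$, we conclude that
$$\big(I(U;W_L)-\mathrm{TC}(U)\big)\log(m/20)\le4.98\,\mathcal E+mP/4.\qquad\blacksquare$$

We also need an auxiliary bound on the full trajectory $\mathbf W$ of (1).

**Lemma A.1.** *Fix the schedule.*

*(a) For every $i$ and $A\subseteq\{1,\dots,n\}$, we have $I(X_i;\mathbf W\mid X_A)\le\rho$. Hence $I(X_S;\mathbf W)\le|S|\rho$ for every set $S$.*

*(b) $2(1-1/B)^2I(X;\mathbf W)\le2n\rho-\mathcal E/B$.*

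*Proof.* By independence, $I(X_i;\mathbf W\mid X_A)\le I(X_i;\mathbf W\mid X_{-i})$. The right side is at most the expected divergence from $\mathrm{law}(\mathbf W\mid X)$ to any law depending only on $X_{-i}$. Choose the walk in which record $i$ contributes zero. Then (F1) gives (a).

For $B=1$, part (b) follows from clipping. For $B\ge2$, write $g_{t,i}=g(W_{t-1},X_i)$, and choose the walk in which $g_{t,i}$ is replaced by the mean of the other gradients in its batch. The drifts then differ by $\frac B{B-1}(g_{t,i}-G_t/B)$. Now use (F1), the bound $I(X;\mathbf W)\le\sum_iI(X_i;\mathbf W\mid X_{-i})$, and
$$\sum_{i\in\mathcal B_t}\|g_{t,i}-G_t/B\|^2\le B/\sigma^2-\|G_t\|^2/B.\qquad\blacksquare$$

### B. Leakage of the final model

**Proof of Theorem IV.2.** Here $\mathcal E$ is also averaged over the schedule. Set
$$q=\Big\lfloor\frac n{K\Lambda^2}\Big\rfloor,\qquad L=\Big\lfloor\frac T{K^2\Lambda^4}\Big\rfloor,\qquad b=LB.$$
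For large $\Lambda$, we have $b\le q$ and $Kb/q=O(\Lambda^{-2})$.

*Revealing a few records.* Draw independent $j_1,\dots,j_K$ uniformly from $\{0,\dots,q-1\}$, and let $\Gamma=(\Pi,j_1,\dots,j_K)$. Put $S_0=\emptyset$, and let $S_e$ be the union of $S_{e-1}$ with the last $j_e$ indices of epoch $e$. Define
$$A_t^e=I(X;W_t\mid X_{S_e},\Gamma).$$
The chain rule gives $A_t^{e+1}\le A_t^e$. Lemma A.1(a) gives $I(X_{S_K};W_{KT}\mid\Gamma)\le Kq\rho$. Therefore
$$\mathcal I\le\frac{n\rho}{\Lambda^2}+\sum_{e=1}^K\big(A^e_{eT}-A^e_{(e-1)T}\big).\tag{9}$$

*Windows.* Cut each epoch into consecutive windows of $L$ steps, starting a new window as long as at least $2q$ records remain unused. Over any interval $(s,t]$ in epoch $e$,
$$A^e_t-A^e_s\le I(X;W_t\mid W_s,X_{S_e},\Gamma).\tag{10}$$
On the right side, $X$ may be replaced by the batches used in $(s,t]$.

Fewer than $2q/B$ steps per epoch lie outside the windows. By (F1), each contributes at most $B^2/(2\sigma^2)$. Their total contribution to (9) is $O(Bn\rho/\Lambda^2)$.

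*Correlation within a window.* Consider a window starting at time $s$ in epoch $e$. Condition on the schedule up to $s$ and on $j_1,\dots,j_{e-1}$. The set $R$ of unused indices is then fixed, and its order is uniform and independent of $(X,W_s,j_e)$. Let $\varphi(j)$ be the average of $I(X_F;W_s\mid X_{S_{e-1}})$ over all $j$-subsets $F\subseteq R$, and put $\varphi'(j)=\varphi(j+1)-\varphi(j)$.

The records are independent given $X_{S_{e-1}}$. Hence $\varphi'(j)$ is the average of $I(X_i;W_s,X_F\mid X_{S_{e-1}})$ over $F$ and $i\in R\setminus F$, and it is nondecreasing in $j$. By Lemma A.1(a), it lies in $[0,\rho]$.

For independent variables, the expected total correlation after an observation equals their joint information with it minus the sum of their individual informations. The window and the last $j_e$ indices are uniformly random disjoint subsets of $R$. When $j_e=j$, the expected total correlation of the window's records given $(W_s,X_{S_e},\Gamma)$ is thus
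$$\varphi(j+b)-\varphi(j)-b\varphi'(j)\le b\big(\varphi'(j+b)-\varphi'(j)\big).$$
Averaging over $j<q$ telescopes and gives at most $b^2\rho/q$. Grouping records into batches cannot increase total correlation. There are at most $Kn/b$ windows, so their total correlations sum to at most $Knb\rho/q=O(n\rho/\Lambda^2)$.

*Conclusion.* Apply Theorem IV.1 to each window in (10), conditionally on $(W_s,X_{S_e},\Gamma)$, with $P=B^2/\sigma^2$ and $m=L/\Lambda$. Then $\log(m/20)=\Lambda-O(\log\Lambda)$, and the terms $mP/4$ sum to $O(Bn\rho/\Lambda)$. For large $\Lambda$, (9) becomes
$$\mathcal I\le\frac{4.99\,\mathcal E}\Lambda+O\Big(\frac{Bn\rho}{\Lambda^2}\Big).$$
Multiply by $\Lambda/(4.99B)$ and add Lemma A.1(b), averaged over schedules. The energy cancels. Using $2(1-1/B)^2\ge2-4/B$, we get
$$\Big(2+\frac{\Lambda/4.99-4}B\Big)\mathcal I\le2n\rho\big(1+O(1/\Lambda)\big).$$
Finally, $\Lambda/4.99-4\ge\Lambda/5$ for large $\Lambda$. $\blacksquare$

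### C. The attack

The next lemma controls the largest parameter of a pool before it is used.

**Lemma A.2.** *Let $z,h>0$ with $e^{h/8}\ge3z$. The maximum of $\lceil e^{z^2/2}\rceil$ independent standard normal variables is below $z-h/z$ with probability at most $e^{-h/4}$.*

*Proof.* If $z^2\le h/2$, then $z-h/z\le-\sqrt{h/2}$, and the Gaussian tail bound for one variable suffices.

Otherwise, $(z-y/z)^2\le z^2-h/4$ for all $y\in[h/4,h/2]$. Integrating the density over these points shows that each variable exceeds $z-h/z$ with probability at least $\frac h{11z}e^{h/8-z^2/2}$. The probability that none does is at most $\exp(-\frac h{11z}e^{h/8})\le e^{-h/4}$. $\blacksquare$

**Proof of Theorem IV.4.** Put $k'=(1+3\varepsilon/4)k$ and $h=k^{2/3}(\log n)^{1/3}$. Then $h=o(k)$, $h/\log(nk)\to\infty$ and $h^2/(k\log n)\to\infty$.

*Scales.* For $\delta\in(0,1)$ and an age $a\ge1$, define
$$y_j(a)=j\delta-\log a,\qquad\mathcal J(a)=\{j:0<y_j(a)\le1/\delta\}.$$
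As $\delta\to0$, the Riemann sums $\sum_{j\in\mathcal J(a)}\delta y_j(a)e^{-y_j(a)}$ tend to $\int_0^\infty ye^{-y}dy=1$, uniformly in $a$. Fix $\delta$, depending only on $\varepsilon$, such that
$$k'\sum_{j\in\mathcal J(a)}\delta\,y_j(a)e^{-y_j(a)}\ge(1+\varepsilon/2)k\quad\text{for all }a\ge1.\tag{11}$$
Set $\mathcal J(0)=\{0\}$ and $p=\lceil(\log KT+1/\delta)/\delta\rceil$. Let $\lambda_0=\sqrt{2k'}$. For $1\le j\le p$, define
$$\tau_j=e^{j\delta},\qquad\lambda_j=\sqrt{2\delta k'/\tau_j},\qquad u_j(a)=\frac{\lambda_j}2\int_{a-1}^a\log_+(\tau_j/y)\,dy.$$
By Jensen's inequality,
$$\sum_{a\ge1}u_j(a)^2\le\frac{\lambda_j^2}4\int_0^{\tau_j}\log^2(\tau_j/y)\,dy=\delta k'.\tag{12}$$

*Flags.* For every step $s$ and message $\omega$, create a *flag* $(s,\omega)$ consisting of pools $0,\dots,p$. All pools are disjoint sets of coordinates. Put $s_0=s-1$, and $s_j=s$ for $j\ge1$. Pool $j$ has $M_j=\lceil e^{\lambda_j^2s_j/2}\rceil$ coordinates. Its *leader* is its largest coordinate, and its score is
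$$Y^j_t=\lambda_j\max_{i\in\text{pool }j}W_{t,i}-\lambda_j^2t/2-\log M_j.$$
The flag is *raised* at time $t\ge s$ if
$$\sum_{j\in\mathcal J(t-s)}Y^j_t\ge(1+\varepsilon/4)k.$$
The decoder outputs the flags that are raised at time $KT$.

*The update.* One further coordinate $c$ serves as a clock. The field $g(w,x)$ reads the step number $t$ as one plus the integer nearest to $c/\sqrt h$, truncated to $[1,KT]$. Its nonzero entries are:

- $(t\sqrt h-c)/B$ on the clock;
- $\lambda_0$ on the leader of pool $0$ of the flag $(t,\omega)$, where $\omega$ is the message of $x$ in the current epoch;
- $u_j(t-s)/B$ on the leader of each pool $j\ge1$ of each flag $(s,\omega')$ with $s<t$ that is raised at time $t-1$.

*An ideal run.* Call a flag $(s,\omega)$ *true* if batch $s$ contains a record with message $\omega$. The ideal run uses the same noise as the real one. It is told the correct $t$, maintains exactly the true flags, and does not clip. We show that, with probability $1-o(1)$, its clock always reads correctly and its raised flags are always exactly the true ones.

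The clock equals $t\sqrt h$ plus a standard normal variable. It is ever misread with probability at most $2KTe^{-h/8}=o(1)$.

The coordinates of a false flag are independent random walks without drift. Bounding a maximum of exponentials by their sum gives $\mathbb Ee^{Y_t^j}\le1$. By independence of the pools and Markov's inequality, the probability that any false flag is ever raised is at most $(KT)^2e^ke^{-(1+\varepsilon/4)k}=o(1)$.

For a true flag, pool $j$ is untouched until time $s_j$. Apply Lemma A.2 with $z=\lambda_j\sqrt{s_j}\le\sqrt{2k'KT}$, and note that $\log M_j\le z^2/2+\log2$. This gives $Y^j_{s_j}\ge-h-\log2$, except with probability $e^{-h/4}$. If $s_j=0$, the initial score is $0$.

Pushing the leader by $u$ gives
$$Y^j_t\ge Y^j_{t-1}+\lambda_ju-\lambda_j^2/2+\lambda_j\zeta_t,$$
where $\zeta_t$ is the noise on that coordinate. The leader is determined by the past, so the $\zeta_t$ are i.i.d. standard normal.

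At age $0$, pool $0$ is pushed by at least $\lambda_0$, so its deterministic gain is at least $k'$. At age $a\ge1$, the accumulated deterministic gain of a pool $j\in\mathcal J(a)$ is
$$\frac{\lambda_j^2}2\Big(\int_0^a\log(\tau_j/y)\,dy-a\Big)=\delta k'\,y_j(a)e^{-y_j(a)}.$$
In both cases, the accumulated noise is a centered Gaussian with variance at most $2k'$. It is at least $-h$, except with probability $e^{-h^2/(4k')}$.

There are $n^{O(1)}$ such events, and $|\mathcal J(a)|=O(1)$. By (11) and a union bound, with probability $1-o(1)$, every true flag has total score at least $(1+\varepsilon/2)k-O(h)$ at every age. It is therefore always raised.

*Clipping.* At most $B$ true flags have any given age. On the event just described, (12) shows that along the ideal run
$$\|g\|^2\le\frac94h+2k'+\frac{p\delta k'}B\le(1+\varepsilon)k\Big(2+\frac{\log T}B\Big)\le\sigma^{-2}$$
for large $T$, since $p\delta=(1+o(1))\log T$. By induction on $t$, clipping is never active and the real run equals the ideal one.

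*The loss.* The step number and the non-clock part $\tilde g$ of $g$ are locally constant outside a closed set $\mathcal F$ contained in finitely many hyperplanes. We may take $0\notin\mathcal F$, because the first step uses only pools of size one. Outside $\mathcal F$, the field $g$ is the negative gradient of
$$-\langle\tilde g(w,x),w\rangle+\frac{(t\sqrt h-c)^2}{2B}.$$
Multiply this function by a smooth cutoff that vanishes near $\mathcal F$ and equals one outside a thin neighborhood of $\mathcal F$. Each iterate after $W_0$ contains fresh Gaussian noise. If the neighborhood is thin enough, all iterates therefore avoid it with probability $1-o(1)$. Undoing the change of coordinates in (1) gives the required smooth loss.

An all-iterates adversary sets every $u_j$ to zero and reads each flag at age $0$. This removes the term $p\delta k'/B$. $\blacksquare$

### D. Reconstruction error

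**Proof of Corollary IV.3.** Let $\hat X_i$ be the candidate nearest to $X_i$. The tuple $\hat X$ is determined by $\mathcal L$ and $n$ indices, so $I(X;\hat X)\le\mathcal I+n\log2n$. The Gaussian rate-distortion bound [19] states that $I(X;\hat X)\ge\frac{nN}2\log(1/\overline{\mathrm{MSE}})$. This proves part 1.

For part 2, let $p_i=\mathbb P(\mathrm{MSE}_i\le\eta)$. If $X_i$ and $\mathcal L$ were independent, this probability would be at most $2n\kappa$. Data processing therefore gives $I(X_i;\mathcal L)\ge p_i\log\frac1{2n\kappa}-\log2$. Sum over $i$ and use $\sum_iI(X_i;\mathcal L)\le\mathcal I$. $\blacksquare$

**Proof of Corollary V.1.** By the preceding proof, either adversary needs leakage of at least $(1-o(1))\frac N2\log(1/\eta)$ per record to achieve $\overline{\mathrm{MSE}}\le\eta$. Put $\sigma_0^2=K/(N\log(1/\eta))$. Lemma A.1(a) and Theorem IV.2, with $\Lambda\sim\log T$, give
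$$\sigma_{\rm all}^2\le(1+o(1))\sigma_0^2,\qquad\sigma_{\rm final}^2\le\frac{(1+o(1))\sigma_0^2}{1+(\log T)/(10B)}.$$

For the other direction, fix $\varepsilon>0$. By the rate-distortion theorem [19], for large $N$ there is a quantizer with at most $\exp((1+\varepsilon)\frac N2\log\frac1\eta)$ points whose expected MSE is at most a constant $\eta'<\eta$. Split its index into $K$ pieces of equal length.

Tag each record by the cell containing its first coordinate, among $n^3$ equiprobable cells. The tags are distinct with probability at least $1-1/n$. In epoch $e$, let a record's message be its tag together with its $e$-th piece. We may then take
$$k=(1+\varepsilon)\frac{N\log(1/\eta)}{2K}+3\log n+1=\frac{1+\varepsilon+o(1)}{2\sigma_0^2},$$
and $k/\log n\to\infty$.

Theorem IV.4 recovers all messages with probability $1-o(1)$, and the tags link the pieces. The adversary outputs the $n$ decoded points together with the zero vector. Because of the zero vector, the failure event adds only $o(1)$ to $\overline{\mathrm{MSE}}$. Letting $\varepsilon\to0$ gives
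$$\sigma_{\rm all}^2\ge(1-o(1))\sigma_0^2,\qquad\sigma_{\rm final}^2\ge\frac{(1-o(1))\sigma_0^2}{1+(\log T)/(2B)}.\qquad\blacksquare$$
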